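\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\one}{\mathbf 1}
\newcommand{\M}{\mathcal M_n}
\newcommand{\F}{\mathcal F_\ell}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Constraint generation for metric nearness]{Dimension-free lower and upper bounds for constraint generation on the weighted $\ell_p$ metric nearness problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The metric nearness problem asks for a point of the metric cone that is closest to given dissimilarities in a weighted $\ell_p$ norm. Tang, Jiang and Wang solve very large instances by delayed constraint generation. We study the worst case of this method when each round adds all violated triangle inequalities and solves the reduced problem exactly. The worst case is taken over any number of points and over all choices among optimal reduced solutions.

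Let $\rho$ bound the ratio of the largest weight to the smallest, and let $\eps$ be the relative error in the optimal value. Firstly, for fixed $p\in[1,\infty]$ and $\eps\in(0,1)$, the worst-case number of rounds is $\Theta(\rho^{p/(p+1)})$. Secondly, for fixed $\rho\ge5$, it is $\Theta(\eps^{-1/2})$ when $p=2$ and $\Theta(\eps^{-1})$ when $p=1$ or $\infty$. The lower bounds come from explicit examples. The main tool for the upper bounds is an error bound for the metric cone in terms of cycles of bounded length, whose exponent is optimal.
\end{abstract}

\maketitle

\section{Introduction}

Measured dissimilarities often violate the triangle inequality and have to be corrected before they can be used as distances. Let $E$ be the set of unordered pairs of $n\ge3$ points, and let $\M\subset\mathbb R^E$ be the cone defined by all triangle inequalities. Given a nonnegative vector $\tilde x\notin\M$ and a diagonal matrix $D=\mathrm{diag}(w)$ of positive weights, the metric nearness problem is
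\begin{equation}\label{P}
f^*=\min_{x\in\M}\|D(x-\tilde x)\|_p .
\end{equation}
The case $p=1$ includes the linear programming relaxation of correlation clustering \cite{Veldt}.

Most algorithms for \eqref{P} are designed around its $\Theta(n^3)$ constraints. Brickell et al.\ \cite{Brickell} and Veldt et al.\ \cite{Veldt} sweep through them by projections, while Sonthalia and Gilbert \cite{SG} keep a list of violated cycles. Tang, Jiang and Wang \cite{TJW} use a delayed constraint generation method (DCGM). They start from the inequalities violated by $\tilde x$, solve the reduced problem by a proximal augmented Lagrangian method, add violated inequalities, and repeat. In their experiments $n$ ranges from $198$ to $36646$, and their algorithm never takes more than eight rounds. This count matters, since each round involves a large convex program and a scan of all the triangles.

The convergence rates in \cite{TJW} concern the inner solver. For the outer loop only finite termination is given. When $1<p<\infty$, the argument of Clarkson \cite{Clarkson} bounds the number of rounds by $n(n-1)/2$, because each round adds a member of a fixed optimal basis. Rates of order $1/\eps$ that do not depend on the dimension are known for cutting plane methods in regularized risk minimization \cite{Teo}, but there the cuts model a Lipschitz loss and are not hard constraints. We know of no such rate for DCGM on \eqref{P}. Is the number of rounds needed for a given accuracy bounded independently of $n$, and how small can such a bound be?

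In this paper, we answer these questions for DCGM with exact reduced solutions, in which all violated inequalities are added and none is dropped. Let $R_p(\rho,\eps)$ be the least $k$ such that the $k$th reduced problem has value at least $(1-\eps)f^*$, for every $n$, every instance with $w_{\max}/w_{\min}\le\rho$ and every choice of optimal reduced solutions. We prove that $R_p$ is finite and that $R_p=\Theta(\rho^{p/(p+1)})$ for fixed $p$ and $\eps$. For the three norms treated in \cite{TJW} we obtain the following orders.
\[
\begin{array}{l|ccc}
 & p=1 & p=2 & p=\infty\\ \hline
\eps\in(0,1)\text{ fixed},\ \rho\to\infty & \Theta(\rho^{1/2}) & \Theta(\rho^{2/3}) & \Theta(\rho)\\
\rho\ge5\text{ fixed},\ \eps\to0 & \Theta(\eps^{-1}) & \Theta(\eps^{-1/2}) & \Theta(\eps^{-1})
\end{array}
\]
The lower bounds for $p=\infty$ use an unfavorable choice among optimal solutions, and the bound $\rho^{1/2}$ uses the solution with the least Euclidean correction. The other lower bounds hold for every choice. All of them remain valid for the rule for adding and dropping constraints that is implemented in \cite{TJW}.

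The upper bounds need a new property of the metric cone. Suppose that entrywise tolerances $z$ account for the violation of every cycle inequality with at most $\ell+1$ edges. We show that, for large $\ell$, additional tolerances of $\ell_p$ norm $O(\ell^{-1-1/p})\|z\|_p$ account for all cycles. The closest earlier results are the completion theorems of Tan and Teske \cite{TT} and Fan \cite{Fan}. Fan proves that a partial matrix with $h$ missing pairs and no violated triangle can be completed after $O(h)$ entries are changed. Those theorems count changed entries, whereas we need the size of the change and its decay in $\ell$. The use of a maximum entropy flow to make path segments conditionally independent is due to \cite{TT,Fan}, and \cite{Fan} combines it with an ordering of vertices, as we do. We apply it to pairs of distant edges, which yields the decay. One of our examples imitates the chain used by Nesterov \cite{Nesterov} for first order methods.

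Section \ref{sec:pre} defines the method and records two basic facts. Section \ref{sec:lower} contains the examples, and Section \ref{sec:upper} proves the error bound and the matching upper bounds. Section \ref{sec:impl} relates the results to the implementation in \cite{TJW}, and Section \ref{sec:con} lists what remains open.

\subsection{Additional notations}
Absolute values and inequalities of vectors are entrywise. We write $\one$ for the all-ones vector and $\one_e$ for the unit vector of $e\in E$. A path $P=(v_0,\dots,v_m)$ is a sequence of distinct points with $m\ge1$. Its edges are the pairs $v_{i-1}v_i$, and $\partial P$ is the pair $v_0v_m$. We put $x(P)=\sum_{e\in P}x_e$. For $m\ge2$ let
\[
a_P=\one_{\partial P}-\sum_{e\in P}\one_e .
\]
For $m=2$ we call $a_{v_0v_1v_2}$ a triangle with middle point $v_1$. A vector $x$ violates a row $a$ if $\ip ax>0$. When $p=\infty$ we read $1/p$ as $0$ and $p/(p+1)$ as $1$. We denote a solution of \eqref{P} by $x^*$.

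\section{Preliminaries}\label{sec:pre}

In this section, we fix the form of DCGM to be analyzed.

\bigskip
\noindent\fbox{\parbox{0.96\textwidth}{\textbf{Algorithm 1 (DCGM):} Set $x^0=\tilde x$ and $S^0=\emptyset$. For $k=1,2,\dots$ iterate:
\begin{description}
\item[Step 1] Obtain $S^k$ from $S^{k-1}$ by adding all triangles violated by $x^{k-1}$.
\item[Step 2] Let $x^k$ be any solution of the reduced problem
\[
f_k=\min\big\{\|D(x-\tilde x)\|_p\ \big|\ \ip ax\le0,\ a\in S^k\big\}.
\]
\item[Step 3] If $x^k\in\M$, stop.
\end{description}}}
\bigskip

After termination we continue the sequences as constants. Clearly $f_1\le f_2\le\dots\le f^*$, so the relative error $\eps_k=1-f_k/f^*$ is nonincreasing. For $\ell\ge2$, let $\F$ consist of the rows $a_P$ for paths with $2\le m\le\ell$ edges and the rows $-\one_e$, $e\in E$.

\begin{proposition}\label{once}
Every row of $\F$ is valid on $\M$ and is violated by $x^k$ for at most $\ell$ indices $k$. A triangle is violated for at most one index.
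\end{proposition}
\begin{proof}
A violated triangle belongs to all later sets $S^k$. The remaining claims follow from $a_P=\sum_{i=1}^{m-1}a_{v_0v_iv_{i+1}}$ and $-2\cdot\one_{\alpha\beta}=a_{\alpha\beta\gamma}+a_{\beta\alpha\gamma}$.
\end{proof}

The next fact lets us choose which triangles take part in an example.

\begin{proposition}\label{zoom}
Let $x^\circ\in\M$ have positive entries, and call a triangle $a$ tight if $\ip a{x^\circ}=0$. Let $\tilde h\in\mathbb R^E$. For sufficiently large $L$, the input $\tilde x=Lx^\circ+\tilde h$ is nonnegative and Algorithm 1 generates only tight triangles.
\end{proposition}
\begin{proof}
Since $Lx^\circ$ is feasible, each iterate $x^k=Lx^\circ+h^k$ satisfies $\|D(h^k-\tilde h)\|_p\le\|D\tilde h\|_p$. So $h^k$ is bounded independently of $L$, while the slack of a triangle that is not tight grows linearly in $L$.
\end{proof}

We will describe examples by $x^\circ$, $\tilde h$ and $w$, and work with the variable $h=x-Lx^\circ$. A tight triangle then gives the constraint $\ip ah\le0$.

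\section{Lower bounds for DCGM}\label{sec:lower}

In this section, we construct three examples. The first two use consecutive integers as points, with $x^\circ_{\alpha\beta}=|\beta-\alpha|$. The tight triangles of this line are the $a_{\alpha j\beta}$ with $\alpha<j<\beta$. Let $\xi^i_{\alpha\beta}=1$ if $i$ lies strictly between $\alpha$ and $\beta$, and $\xi^i_{\alpha\beta}=0$ otherwise. Then
\begin{equation}\label{front}
\ip{a_{\alpha j\beta}}{\xi^i}=\begin{cases}1,&j=i,\\0,&j\ne i,\end{cases}\qquad \alpha<j<\beta .
\end{equation}
We call a pair of consecutive integers a side. Every $\xi^i$ vanishes on the sides.

\subsection{The dependence on the weights for $p<\infty$}
If the sides are expensive to change, it is cheaper to move a violation along the line than to remove it.

\begin{theorem}\label{lowrho}
Let $1\le p<\infty$, $\rho\ge1$ and $N=\lfloor\rho^{p/(p+1)}\rfloor$. For $p=1$, let Step 2 return the optimal solution that minimizes $\|x-\tilde x\|_2$. There is an instance on $2N+1$ points with weights in $\{1,\rho\}$ such that
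\[
f_k\le4\,(2k/N)^{1/p}f^*,\qquad 1\le k\le N .
\]
\end{theorem}
\begin{proof}
Take the points $-N,\dots,N$ and $\tilde h=\xi^0$. Give the sides weight $\rho$ and all other pairs weight $1$. Let $\Gamma_k$ be the group that permutes $\{k+1,\dots,N\}$ and $\{-N,\dots,-k-1\}$ separately and fixes the other points. We claim that $S^k$ is invariant under $\Gamma_k$ and that the middle points of its triangles satisfy $|j|<k$. For $k=1$ this follows from \eqref{front}.

Assume the claim for $k$. Let $I$ be the set of pairs $\alpha<\beta$ with $\alpha<k$ and $\beta>-k$. The triangles of $S^k$ involve only pairs in $I$, so $h^k=\tilde h=0$ outside $I$. The group $\Gamma_k$ permutes $I$, fixes each side in $I$ and preserves $\tilde h$. Hence it preserves the reduced problem in the variables of $I$. The solution is unique for $p>1$, and the selected solution is unique for $p=1$. Thus $h^k$ is invariant under $\Gamma_k$.

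Now let $\alpha<j<\beta$ with $j>k$. We have $h^k_{j\beta}=0$ and $h^k_{\alpha j}=h^k_{\alpha\beta}$, by invariance if $\alpha<k$ and because both entries vanish if $\alpha\ge k$. So this triangle is not violated. The case $j<-k$ is symmetric. The violated triangles therefore have $|j|\le k$. Since $\Gamma_{k+1}\subseteq\Gamma_k$ permutes the tight triangles with $|j|\le k$ and preserves $h^k$, the claim holds for $k+1$.

By the claim and \eqref{front}, $\xi^k$ is feasible for the $k$th reduced problem. It differs from $\xi^0$ on $Nk+k(N-k)$ pairs, none of which is a side. Hence $f_k\le(2kN)^{1/p}$.

Finally, let $h$ be feasible for the full problem, and let $\theta$ be the sum of $|h_e|$ over the $2N$ sides. The tight triangles imply $h\le\theta\one$. If $\theta\le1/2$, the $N^2$ pairs with $\tilde h_e=1$ make the objective at least $N^{2/p}/2$. If $\theta>1/2$, the sides make it at least $\frac12\rho(2N)^{1/p-1}\ge N^{2/p}/4$, because $\rho\ge N^{1+1/p}$. Thus $f^*\ge N^{2/p}/4$.
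\end{proof}

\subsection{The $\ell_\infty$ norm based problem}
Here a single example gives the dependence on both parameters.

\begin{theorem}\label{lowinf}
Let $p=\infty$, $\rho\ge4$ and $k\ge1$. There are an instance on $2k+6$ points with weights in $\{1,\rho\}$ and a run of Algorithm 1 such that $f_k=1$ and $f^*\ge1+\rho/(8k+12)$.
\end{theorem}
\begin{proof}
Let $N=k+1$ and take the line $0,\dots,2N$. Put $o_\alpha=1$ for odd $\alpha$ and $o_\alpha=0$ for even $\alpha$, and set
\[
\tilde h_{\alpha\beta}=\tfrac12\xi^1_{\alpha\beta}-(o_\alpha+o_\beta)/\rho .
\]
Extend $x^\circ$ by three points with mutual distances $1,1,2$, each at distance $2N+1$ from all points of the line. This creates exactly one more tight triangle. Let $\tilde h$ be $3$ on its long pair and $0$ on the other new pairs. The sides of the line and the pair $\{0,2N\}$ have weight $\rho$, and all other pairs have weight $1$.

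The set $S^1$ consists of the extra triangle and the tight triangles of the line with an odd middle point. The extra triangle forces $f_1\ge1$. For $1\le i\le k$, let $h^i$ equal $\frac12\xi^{2i}$ on the line, repair the extra triangle by changing each of its entries by $1$, and vanish elsewhere. By \eqref{front}, $h^i$ violates exactly the tight triangles with middle point $2i$. Hence, by induction, it is feasible for the $i$th reduced problem. Its weighted deviation from $\tilde h$ is $1$ on the sides, $0$ on $\{0,2N\}$, and at most $\frac12+\frac2\rho\le1$ on the other pairs of the line. So $h^i$ is optimal and $f_i=1$.

For $P=(0,1,\dots,2N)$ and a solution $h^*$ of the full problem,
\[
\tfrac12+2N/\rho=\ip{a_P}{\tilde h}\le\ip{a_P}{\tilde h-h^*}\le(2N+1)f^*/\rho .
\]
Thus $f^*\ge1+(\rho/2-1)/(2k+3)$, and $\rho/2-1\ge\rho/4$.
\end{proof}

\subsection{The dependence on the accuracy for $p=1$ and $p=2$}
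In the third example the weights are bounded. The initial constraints split into independent blocks, and the inequalities that join the blocks can be discovered only from the two ends of a chain.

\begin{theorem}\label{loweps}
Let $p\in\{1,2\}$ and $k\ge1$. There is an instance on $8k+2$ points with weights in $[1,5]$ on which every run of Algorithm 1 satisfies
\[
\eps_k\ge\frac1{36k}\quad\text{if }p=1,\qquad\qquad \eps_k\ge\frac1{564k^2}\quad\text{if }p=2 .
\]
\end{theorem}
\begin{proof}
We divide the proof into four parts.

(1) \emph{The metric $x^\circ$.} Let $N=2k$. Take hexagons $H_0,\dots,H_{N-1}$, each with vertices labeled cyclically by $0,\dots,5$. Identify the vertices $1,4$ of $H_j$ with the vertices $0,3$ of $H_{j+1}$, respectively. Let $s_j,t_j$ be the vertices $0,3$ of $H_j$, let $s_N,t_N$ be the vertices $1,4$ of $H_{N-1}$, and put $q_j=\{s_j,t_j\}$. The resulting graph consists of the paths $(s_0,\dots,s_N)$ and $(t_0,\dots,t_N)$, together with a path of two edges from $s_i$ to $t_j$ whenever $|i-j|=1$. It has no cycle of length three or four. The shortest paths from $s_j$ to $t_j$ have three edges and are halves of $H_{j-1}$ or $H_j$.

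Let $x^\circ$ be $1$ on the edges of the graph, $2$ on the chords $\{i,i+2\}$ of each hexagon, and $3$ on the pairs $q_j$. Let it be $1.9$ on the other pairs at graph distance two, and $2.5$ on all remaining pairs. Two entries sum to at most $3$ only if they are $(1,1)$, $(1,1.9)$ or $(1,2)$. In the first case the third pair of the triangle is at graph distance two. In the second case it is not a pair $q_j$, by the description of the shortest paths. It follows that $x^\circ$ is a metric, and that its tight triangles are, in each hexagon,
\[
a_{i,i+1,i+2}\ \ (i\in\mathbb Z_6),\qquad a_{0i3}\ \ (i=1,2,4,5),\qquad a_{1i4}\ \ (i=2,3,5,0).
\]
We call the last four the links of the hexagon. Let the block $E_j$ consist of the six edges and six chords of $H_j$ and the pair $q_j$. The blocks are disjoint. The links of $H_j$ involve only $E_j\cup\{q_{j+1}\}$, and its other tight triangles involve only $E_j$.

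(2) \emph{The data.} In a hexagon, let $\bar a$ be the sum of a triangle $a$ and its image under $i\mapsto i+3$. In $H_j$ put
\[
g^j=\bar a_{012}+2\bar a_{023}+\bar a_{123}+\bar a_{234},
\]
and call the eight triangles in this sum basic. The following table lists $g^j$, another vector $m^j$ supported on $E_j$, and the data.
\[
\begin{array}{l|ccccccc}
 & q_j&01,34&12,45&23,50&02,35&13,40&24,51\\ \hline
g^j&4&-2&-2&-4&-1&1&1\\
m^j&1&0&1&0&1&1&0\\
w\ (p=2)&3&3&3&3&3&1&1\\
w\ (p=1)&4+1/N&5&2&5&1&1&1\\
\tilde h\ (p=1)&0&0&-2&0&-1&2&2
\end{array}
\]
There is one exception: for $p=1$ we set $w_{q_0}=2$. The last three rows also apply to $q_N$. All unlisted pairs have $w_e=1$ and $\tilde h_e=0$. Define
\[
g=\sum_{j=0}^{N-1}g^j+2\cdot\one_{q_N}-2\cdot\one_{q_0},
\]
and for $p=2$ let $\tilde h=D^{-2}g$. Substitution shows that, for both values of $p$, the vector $\tilde h$ violates every basic triangle and no link. Moreover, $-g$ is a subgradient of $\frac1p\|D(h-\tilde h)\|_p^p$ at $h=0$.

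In $H_j$ we have $\bar a_{123}+\bar a_{134}-\bar a_{012}-\bar a_{023}=2(\one_{q_{j+1}}-\one_{q_j})$. Hence $g$ is the sum of $\bar a_{023}+2\bar a_{123}+\bar a_{234}+\bar a_{134}$ over all hexagons, which is a nonnegative combination of tight triangles. Therefore $h=0$ solves the full problem. This gives $f^*=18N$ for $p=1$ and $(f^*)^2\le12N$ for $p=2$.

(3) \emph{The run.} Suppose that $1\le j\le N-1$ and that $S^i$, $i\ge1$, has no link of $H_{j-1}$ or $H_j$. Then the variables in $E_j$ form a separate part of the reduced problem. The point $0$ solves this part, with the coefficients in the definition of $g^j$ as multipliers. It is the only solution. This is clear for $p=2$. For $p=1$, complementary slackness makes all basic triangles active and forces $h_e=0$ wherever $|g^j_e|<w_e$, that is, in the first, second and fourth columns. The triangles $a_{023},a_{012},a_{123},a_{234}$ and their images then force the other entries to vanish, in this order. Thus $h^i=0$ on $E_j$.

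If $h^i$ vanishes on $E_j\cup E_{j+1}$, it violates no link of $H_j$. By induction on $i$, the set $S^i$ has no link of $H_j$ for $i-1\le j\le N-i$. In particular, $S^k$ has no link of $H_{k-1}$.

(4) \emph{The gap.} The vector $h=-\tau\sum_{j<k}m^j$ satisfies with equality all tight triangles other than the links of $H_{k-1}$. So it is feasible for the $k$th reduced problem.

For $p=1$ take $\tau=1$. Compared with $h=0$, the cost of $E_j$, $j<k$, changes by $w_{q_j}-4$. Hence $f_k\le f^*-2+(k-1)/N\le f^*-1$, while $f^*=36k$.

For $p=2$ we have $\ip{g^j}{m^j}=0$, so $\ip gh=2\tau$, and $\|Dh\|_2^2=47k\tau^2$. With $\tau=2/(47k)$ we obtain
\[
f_k^2\le(f^*)^2-4\tau+47k\tau^2=(f^*)^2-\frac4{47k}.
\]
Since $(f^*)^2\le24k$, it follows that $\eps_k\ge((f^*)^2-f_k^2)/(2(f^*)^2)\ge1/(564k^2)$.
\end{proof}

\section{Matching upper bounds}\label{sec:upper}

In this section, we show that the examples have the largest possible orders. Proposition \ref{once} controls only short cycles, so the main task is to show that long cycles contribute little.

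\subsection{An error bound in terms of short cycles}
A flow on a set $\mathcal T$ of paths is a vector $\lambda\ge0$ indexed by $\mathcal T$. Its load is $F_e=\sum_{P\ni e}\lambda_P$. We first show that a flow on long shortest paths spans many pairs. A related count for acyclic single commodity flows appears in \cite{KL}.

\begin{proposition}\label{count}
Give the pairs in $E$ positive lengths, and let $\mathcal T$ be the set of all shortest paths between certain ordered pairs of points. Let $F$ be the load of a flow on $\mathcal T$, and let $r\ge1$ be an integer. Suppose that every path in $\mathcal T$ has at least $4r$ edges, and that at most one eighth of them have $F_e>1$. Let $\nu$ be the number of distinct pairs $\partial I$, where $I$ ranges over the subpaths of members of $\mathcal T$ with more than $r$ and at most $2r$ edges. Then $\nu\ge r\|F\|_1/128$.
\end{proposition}
\begin{proof}
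Assume $F\ne0$, and let $d$ be the shortest path distance. Among the flows on $\mathcal T$ with load $F$, choose $\lambda$ to maximize $-\sum_P\lambda_P\log\lambda_P$.

Fix an ordered pair of points. A path in $\mathcal T$ that visits them in this order splits into the interior $I$ between them and the exterior $O$, which consists of the prefix and the suffix. Any such interior combined with any such exterior is a shortest walk. It is a path because the lengths are positive, and it belongs to $\mathcal T$. The load depends on the matrix $(\lambda_{I,O})$ only through its row and column sums. Among nonnegative matrices with given row and column sums, the product matrix is the unique maximizer of entropy. Hence $(\lambda_{I,O})$ has rank at most one.

Call $(\alpha,\beta,\gamma,\delta)$ a window of $P$ if $(\alpha,\beta)$ and $(\gamma,\delta)$ are the $i$th and $j$th steps of $P$, where $r<j-i\le2r$, and both edges have load at most $1$. Let $\mu=\mu_{\alpha\beta\gamma\delta}$ be the total flow of the paths with this window. A dot in place of an index denotes summation over it. Put $Q=\sum\mu$. For each of the $r$ values of $j-i$, a path with $m$ edges has at least $m/2-2m/8$ windows. Therefore
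\begin{equation}\label{Q}
Q\ge r\|F\|_1/4 .
\end{equation}

Split the paths at $\alpha$ and $\gamma$. The conditions on $(\alpha,\beta)$ and on $j-i$ concern only the interior, and those on $(\gamma,\delta)$ concern only the exterior. The rank one property gives the first identity below, and splitting at $\beta$ and $\delta$ gives the second:
\begin{equation}\label{CI}
\mu\,\mu_{\alpha\cdot\gamma\cdot}=\mu_{\alpha\beta\gamma\cdot}\,\mu_{\alpha\cdot\gamma\delta},\qquad
\mu\,\mu_{\cdot\beta\cdot\delta}=\mu_{\cdot\beta\gamma\delta}\,\mu_{\alpha\beta\cdot\delta}.
\end{equation}

For a quadruple with $\mu>0$ define
\[
\Delta=\sum_{\delta':\ d_{\beta\gamma}<d_{\beta\delta'}\le d_{\beta\delta}}\mu_{\alpha\beta\cdot\delta'},\qquad
\Delta'=\sum_{\alpha':\ d_{\beta\gamma}<d_{\alpha'\gamma}\le d_{\alpha\gamma}}\mu_{\alpha'\cdot\gamma\delta}.
\]
The windows of one path that begin with $(\alpha,\beta)$ have disjoint intervals $(d_{\beta\gamma},d_{\beta\delta}]$. Their values of $\Delta$ thus sum to at most $\mu_{\alpha\beta\cdot\cdot}$. Since $F_{\alpha\beta}\le1$, we get $\sum\mu\Delta\le Q$. In the same way $\sum\mu\Delta'\le Q$. Let $\mathcal G$ be the set of quadruples with $\mu>0$, $\Delta\le4$ and $\Delta'\le4$. Markov's inequality gives $\sum_{\mathcal G}\mu\ge Q/2$.

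Fix $\alpha,\beta,\gamma$. The sum of $\mu_{\alpha\beta\cdot\delta}$ over the $\delta$ with $(\alpha,\beta,\gamma,\delta)\in\mathcal G$ is at most the value of $\Delta$ for the one farthest from $\beta$. So it is at most $4$. This and the symmetric argument show that
\[
\sum_{\mathcal G}\mu_{\alpha\beta\gamma\cdot}\,\mu_{\alpha\beta\cdot\delta}\le4Q,\qquad
\sum_{\mathcal G}\mu_{\cdot\beta\gamma\delta}\,\mu_{\alpha\cdot\gamma\delta}\le4Q .
\]
Put $G=(\mu_{\alpha\cdot\gamma\cdot}\,\mu_{\cdot\beta\cdot\delta})^{1/2}$. Multiplying the identities \eqref{CI} and using the Cauchy--Schwarz inequality, we obtain $\sum_{\mathcal G}\mu G\le4Q$.

On the other hand, $\sum_{\mathcal G}\mu/\mu_{\alpha\cdot\gamma\cdot}$ is at most the number of ordered pairs $(\alpha,\gamma)$ that occur, which is at most $2\nu$. The same holds for $(\beta,\delta)$, so $\sum_{\mathcal G}\mu/G\le2\nu$. Consequently
\[
\frac{Q^2}4\le\Big(\sum_{\mathcal G}\mu\Big)^2\le\sum_{\mathcal G}\mu G\ \sum_{\mathcal G}\frac\mu G\le8Q\nu ,
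\]
and \eqref{Q} finishes the proof.
\end{proof}

\begin{theorem}\label{short}
Let $\kappa\ge1$ be an integer and $\ell=2^{10}\kappa$. Suppose that $x\in\mathbb R^E$ and $z\ge0$ satisfy
\begin{equation}\label{cover}
\ip ax\le\ip{|a|}z,\qquad a\in\F .
\end{equation}
Then there are $\hat x\in\M$ and $\sigma\ge0$ such that $|\hat x-x|\le z+\sigma$ and
\[
\|\sigma\|_p\le\kappa^{-1-1/p}\|z\|_p,\qquad 1\le p\le\infty .
\]
In particular, $\|D(\hat x-x)\|_p\le(1+\rho\kappa^{-1-1/p})\|Dz\|_p$ if $w_{\max}/w_{\min}\le\rho$.
\end{theorem}
\begin{proof}
Let $u=x+z$, $b=x-z$ and $r=256\kappa$. By \eqref{cover}, we have $u\ge0$, and $u(P)\ge b_{\partial P}$ for every path with at most $\ell=4r$ edges. Choose $t_0>0$ with $t_0\one\ge b$ and put $t_j=2^{-j}t_0$. We construct $0=\sigma^0\le\sigma^1\le\cdots$ such that
\begin{equation}\label{inv}
(u+\sigma^j+t_j\one)(P)\ge b_{\partial P}\quad\text{for all paths }P.
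\end{equation}
This holds for $j=0$. For $j\ge1$ let $\sigma^j=\sigma^{j-1}+s^j$, where $s^j$ minimizes $\ip\one {s^j}$ subject to \eqref{inv} and $0\le s^j\le8t_j\one$. This linear program has the feasible point $t_j\one$. The limit $\sigma=\lim\sigma^j$ exists. By \eqref{inv}, the shortest path distance $\hat x$ for the lengths $u+\sigma$ satisfies $b\le\hat x\le u+\sigma$. It remains to bound $\sigma$.

Fix $j\ge1$ and use the positive lengths $c=u+\sigma^j+t_j\one$. Let $\mathcal T$ be the set of paths with equality in \eqref{inv}. These are all the shortest paths between the pairs whose distance equals their entry of $b$. The multipliers of \eqref{inv} form a flow on $\mathcal T$. By the optimality conditions, its load satisfies $F_e\ge1$ if $s^j_e>0$, and $F_e\le1$ if $s^j_e<8t_j$.

Let $P\in\mathcal T$ have $m$ edges. Then $m>\ell$, because $u(P)<c(P)=b_{\partial P}$. Also, \eqref{inv} for $j-1$ gives $s^j(P)\le mt_j$, so at most $m/8$ edges of $P$ have $F_e>1$. Hence Proposition \ref{count} applies. If $e=\partial I$ is a pair counted there, then $I$ is a shortest path with more than $r$ and at most $\ell$ edges, and
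\[
u_e+\sigma^j_e+t_j\ge c(I)\ge u(I)+(r+1)t_j\ge b_e+(r+1)t_j .
\]
With $\Phi=2z+\sigma$, this implies $\Phi_e\ge rt_j$. We conclude that
\[
\#\{e\mid s^j_e>0\}\le\|F\|_1\le\frac{128}r\,\#\{e\mid\Phi_e\ge rt_j\}.
\]
If $j$ is the first index with $s^j_e>0$, then $\sigma_e\le16t_j$. Therefore, for $p<\infty$,
\[
\|\sigma\|_p^p\le\frac{128}r\sum_{e}\ \sum_{j:\,rt_j\le\Phi_e}(16t_j)^p\le\frac{256}r\Big(\frac{16}r\Big)^p\|\Phi\|_p^p .
\]
So $\|\sigma\|_p\le\frac1{16}\kappa^{-1-1/p}(2\|z\|_p+\|\sigma\|_p)$, which implies the stated bound. The case $p=\infty$ follows by a limit, as $\sigma$ does not depend on $p$.
\end{proof}

\subsection{The convergence results of DCGM}
Throughout this subsection we consider an arbitrary run on an instance with $w_{\max}/w_{\min}\le\rho$, scaled so that $\one\le w\le\rho\one$. The constants in $O(\cdot)$ are absolute.

\begin{proposition}\label{upall}
For $1\le p\le\infty$ and $0<\eps<1$, we have $R_p(\rho,\eps)=O\big(\eps^{-1}(\rho/\eps)^{p/(p+1)}\big)$.
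\end{proposition}
\begin{proof}
Let $\kappa=\lceil(2\rho/\eps)^{p/(p+1)}\rceil$, $\ell=2^{10}\kappa$, $K=\lceil2\ell/\eps\rceil$ and
\[
z=\frac1{K-\ell}\sum_{k=1}^K|x^k-\tilde x| .
\]
By Proposition \ref{once}, a row $a\in\F$ is satisfied by at least $K-\ell$ of these iterates. Each of them gives $\ip a{\tilde x}\le\ip{|a|}{|x^k-\tilde x|}$. Thus \eqref{cover} holds for $\tilde x$ and $z$. Theorem \ref{short} yields
\[
f^*\le(1+\eps/2)\|Dz\|_p\le\frac{1+\eps/2}{1-\eps/2}\,f_K\le\frac{f_K}{1-\eps}.\qedhere
\]
\end{proof}

We now improve the dependence on $\eps$ for $p=\infty$, $2$ and $1$.

\begin{proposition}\label{upinf}
If $p=\infty$, then $\eps_k\le6\rho/k$.
\end{proposition}
\begin{proof}
Every triangle $a$ satisfies $\ip a{x^i}\le\ip a{x^i-x^*}\le6f^*$, and it is violated at most once. Let $\bar x$ be the mean of $x^1,\dots,x^k$. Since $\ip a\one=-1$, we have $\bar x+(6f^*/k)\one\in\M$. Hence $f^*\le f_k+6\rho f^*/k$.
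\end{proof}

\begin{proposition}\label{up2}
If $p=2$, then $\eps_k=O(\rho^{4/3}/k^2)$ and $\|D(x^k-x^*)\|_2=O(\rho^{2/3}/k)f^*$.
\end{proposition}
\begin{proof}
The point $x^i$ is the weighted projection of $\tilde x$ onto a convex set that contains $x^*$ and all later iterates. Hence, for $j\ge i$,
\begin{equation}\label{pyth}
\|D(x^j-x^i)\|_2^2\le f_j^2-f_i^2,\qquad\|D(x^*-x^i)\|_2^2\le(f^*)^2-f_i^2\le2\eps_i(f^*)^2 .
\end{equation}
Let $\kappa=\lceil\rho^{2/3}\rceil$ and $\ell=2^{10}\kappa$. For $K\ge1$ let $J=\{K,\dots,2K-1\}$, and define
\[
\bar x=\frac1K\sum_{k\in J}x^k,\qquad\omega^k=\frac1\ell\sum_{i=1}^{2\ell}|x^{k+i}-x^k|,\qquad z_e=\frac{\sqrt\ell}K\Big(\sum_{k\in J}(\omega^k_e)^2\Big)^{1/2}.
\]
A row $a\in\F$ is satisfied by at least $\ell$ of $x^{k+1},\dots,x^{k+2\ell}$, so $\ip a{x^k}\le\ip{|a|}{\omega^k}$. Sum this over the at most $\ell$ indices $k\in J$ at which $a$ is violated, and apply the Cauchy--Schwarz inequality in each coordinate. This gives \eqref{cover} for $\bar x$ and $z$.

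By \eqref{pyth}, $\|D\omega^k\|_2^2\le4(f_{k+2\ell}^2-f_k^2)$. Summing over $J$, we obtain
\[
\|Dz\|_2^2\le\frac{8\ell^2}{K^2}\big((f^*)^2-f_K^2\big)\le\frac{16\ell^2}{K^2}\eps_K(f^*)^2 .
\]
Theorem \ref{short} gives $f^*\le\|D(\bar x-\tilde x)\|_2+2\|Dz\|_2\le f_{2K}+2\|Dz\|_2$. Therefore
\[
\eps_{2K}\le\frac{8\ell}K\sqrt{\eps_K}.
\]
Starting from $\eps_1\le1$, induction shows that $\eps_K\le(32\ell/K)^2$ whenever $K$ is a power of two. By monotonicity, $\eps_k\le(64\ell/k)^2$ for all $k$. The second claim follows from \eqref{pyth}.
\end{proof}

For $p=1$ there is no analogue of \eqref{pyth}. We instead modify an optimal dual solution so that it avoids the rows violated by a given iterate.

\begin{proposition}\label{up1}
If $p=1$, then $\sum_{k\ge1}\eps_k=O(\rho)$, and hence $\eps_k=O(\rho/k)$.
\end{proposition}
\begin{proof}
Let $\kappa=\lceil2^{12}\rho\rceil$, $\ell=2^{10}\kappa$ and $\eta=\rho/\kappa^2$. Then $(\ell+1)\eta\le1/2$. By linear programming duality there is $g$ with $|g|\le w$, $\ip g{\tilde x}=f^*$ and $\ip gx\le0$ for all $x\in\M$. For any $x$ and $z\ge0$ satisfying \eqref{cover}, Theorem \ref{short} gives
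\[
\ip gx\le\ip g{x-\hat x}\le\ip{|g|}z+\rho\|\sigma\|_1\le\ip{|g|+\eta\one}z .
\]
By Farkas' lemma there are $\lambda_a\ge0$, $a\in\F$, such that
\begin{equation}\label{dec}
\sum_a\lambda_aa=g,\qquad\sum_a\lambda_a|a|\le|g|+\eta\one\le2w .
\end{equation}
Let $L_e^\pm$ be the sum of $\lambda_a$ over the rows with $a_e=\pm1$. Then $g_e=L_e^+-L_e^-$ and $\min\{L_e^+,L_e^-\}\le\eta$.

For a function $\phi$ on $\F$, let $\pi_e^\pm(\phi)$ be its $\lambda$-weighted mean over the rows with $a_e=\pm1$, taken as $0$ if $L_e^\pm=0$. Define
\[
(T\phi)(a)=\eta\sum_{e:\,a_e=1}\pi_e^-(\phi)+\eta\sum_{e:\,a_e=-1}\pi_e^+(\phi).
\]
The operator $T$ is linear and order preserving, and $T1\le1/2$. Let $\chi^k$ be the indicator of the rows violated by $x^k$, and put $\phi^k=\min\{1,\sum_{i\ge0}T^i\chi^k\}$. Then $\phi^k\ge\chi^k$ and $\phi^k\ge T\phi^k$. Proposition \ref{once} gives $\sum_k\chi^k\le\ell$, so $\sum_k\phi^k\le2\ell$.

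Let $g^k=\sum_a(1-\phi^k(a))\lambda_aa$. It uses no row violated by $x^k$, so $\ip{g^k}{x^k}\le0$. We claim that $|g^k|\le w$. If $L_e^+\le w_e$, then $g^k_e\le w_e$. Otherwise $L_e^+>1$, so $L_e^-\le\eta$, and $\phi^k\ge T\phi^k$ implies $\pi_e^+(\phi^k)\ge\eta\,\pi_e^-(\phi^k)$. Hence
\[
g^k_e=g_e-L_e^+\pi_e^+(\phi^k)+L_e^-\pi_e^-(\phi^k)\le g_e\le w_e .
\]
The bound $g^k_e\ge-w_e$ is symmetric.

It follows that $f_k\ge\ip{g^k}{\tilde x-x^k}\ge\ip{g^k}{\tilde x}$. Using $\ip a{x^*}\le0$, we obtain
\[
f^*-f_k\le\sum_a\phi^k(a)\lambda_a\ip a{\tilde x}\le\sum_a\phi^k(a)\lambda_a\ip{|a|}{|\tilde x-x^*|}.
\]
Summing over $k$ and applying \eqref{dec} gives $\sum_k(f^*-f_k)\le4\ell f^*$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
The worst-case number of rounds of Algorithm 1 has the following orders.
\begin{enumerate}
\item For fixed $p\in[1,\infty]$ and $\eps\in(0,1)$, $R_p(\rho,\eps)=\Theta(\rho^{p/(p+1)})$ as $\rho\to\infty$.
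\item For fixed $\rho\ge5$, $R_1(\rho,\eps)=\Theta(\eps^{-1})$ and $R_2(\rho,\eps)=\Theta(\eps^{-1/2})$ as $\eps\to0$.
\item $R_\infty(\rho,\eps)=\Theta(\rho/\eps)$, uniformly for $\rho\ge4$ and $0<\eps\le1/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bounds are Propositions \ref{upall}--\ref{up1}. For $p<\infty$, Theorem \ref{lowrho} gives $R_p\ge\frac12\big(\frac{1-\eps}4\big)^p\lfloor\rho^{p/(p+1)}\rfloor$. For $\rho\ge4$, Theorem \ref{lowinf} with $k=R_\infty$ gives $20R_\infty\ge8R_\infty+12\ge\rho(1-\eps)/\eps$. For $\rho\ge5$, Theorem \ref{loweps} gives $R_1\ge1/(36\eps)$ and $R_2\ge(564\eps)^{-1/2}$.
\end{proof}

\begin{remark}
The factor $\kappa^{-1-1/p}$ in Theorem \ref{short} cannot be replaced by $o(\kappa^{-1-1/p})$ for any $p$. Otherwise the proof of Proposition \ref{upall} would give $R_p(\rho,1/2)=o(\rho^{p/(p+1)})$.
\end{remark}

\section{Issues related to the implementation of DCGM}\label{sec:impl}

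In this section, we compare Algorithm 1 with the rule implemented in \cite{TJW}, still assuming exact reduced solutions. If $S$ is the current set and $S'$ the set of violated triangles, that rule adds the $\min\{|S|,|S'|\}$ most violated triangles, and it drops constraints only when $|S'|>|S|$. It agrees with Algorithm 1 in each round with $|S'|\le|S|$.
\begin{enumerate}
\item The lower bounds hold for this rule. In Theorem \ref{loweps} we always have $|S|\ge8N$ and $|S'|\le6N$. In the other two examples, append distant triples of points as in the proof of Theorem \ref{lowinf}, each with one violated triangle, until they outnumber the triangles of the original instance. Then $|S'|\le|S|$ in every round. The run on the original points is unchanged, and the added violations can be so small that their effect on $f_k/f^*$ is arbitrarily small.
\item The proofs of Propositions \ref{upall}--\ref{up1} do not use the choice of $S^1$. So the upper bounds hold from any initial set, and they apply to every stretch of consecutive rounds of the implemented rule in which $|S'|\le|S|$.
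\item Our constants are large. The results show that the number of rounds for a fixed relative accuracy and weight ratio stays bounded as $n$ grows, but they do not predict the small counts reported in \cite{TJW}.
\end{enumerate}

\section{Conclusion}\label{sec:con}

We have shown that exact DCGM, with all violated triangles added and kept, reaches any relative accuracy in the optimal value within a number of rounds that does not depend on $n$. Our examples determine the order of this number in the weight ratio for every $p$, and its order in the accuracy for $p=1,2,\infty$ when $\rho\ge5$.

Three questions remain. For $p=1,2$ the bounds are sharp in each parameter separately, but we have not determined the joint order. For example, when $\rho\ge5$ and $\eps\le1/2$ we only know that $R_2$ lies between constant multiples of $\rho^{2/3}+\eps^{-1/2}$ and $\rho^{2/3}\eps^{-1/2}$. For $p=\infty$, a careful choice among optimal reduced solutions may beat the worst case. Finally, we have not analyzed inexact reduced solutions.

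\end{document}
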